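# How Much You Should Charge Your Friends: The Exact Threshold for Optimal Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the shareable goods game with access costs of Shin, Lee, Eswaran, and Procaccia. Each node of an undirected network either buys a good at price $p$ or rents it, for a fee $a<p$, from an owner within $k$ hops. Strategies are pure, $p/a$ is not an integer, and $\xi=\lceil p/a\rceil-1$. Shin et al. proved that a socially optimal equilibrium always exists if $\xi\le\max(2\lfloor k/2\rfloor+1,2)$, and determined the worst-case price of stability up to a factor of about four. First, we show that every network has a socially optimal equilibrium **if and only if** $\xi\le\lfloor 3k/2\rfloor+1$. Second, we show that the worst-case price of stability is $(1-o(1))\,\xi/(\lfloor k/2\rfloor+1)$ as $\xi/k\to\infty$, uniformly in $k$. Third, for $k=1$ it is exactly $\max(1,\xi-1)$.

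## 1 Introduction

Many expensive goods sit idle most of the time. A research group that owns a microscope can lend it to its collaborators, and to theirs, at little inconvenience. If lending is free, however, the best-connected groups are also the most likely to find a lender, so the groups that ought to buy often do not.

Shin et al. [2017] modeled this situation as a game on a network and showed that an access fee helps. Their guarantee depends on the sharing radius $k$ and on the number $\xi$ of renters that makes owning preferable to renting. It gives a socially optimal equilibrium when $\xi$ is at most about $k$, while their examples of inefficiency start at $\xi=2k+1$. For larger $\xi$, their bounds on the price of stability are about $\xi/(2k)$ and $2\xi/k$. A system designer is thus left not knowing how low the fee can be, or how much is lost by setting it lower.

We answer the first question exactly and the second asymptotically, for pure equilibria in the same model. Relative to the earlier work reviewed in Section 4, we contribute the following:

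- *Exact Threshold:* A socially optimal equilibrium exists on every network if and only if $\xi\le\lfloor 3k/2\rfloor+1$. This enlarges the known range for every $k\ge2$.
- *Sharp Constant:* As $\xi/k\to\infty$, the worst-case price of stability is asymptotic to $\xi/(\lfloor k/2\rfloor+1)$.
- *Bounds for All Parameters:* We lower the upper bound by one for odd $k$, whenever it exceeds one. Together with a new lower bound, this gives the exact worst case for $k=1$.

Section 2 recalls the game, and Section 3 analyzes its equilibria. Section 4 discusses related work, and Section 5 concludes. The proof of the threshold for even $k$ is completed in Appendix A.

## 2 The Model

This section recalls the *shareable goods game with access costs* (SGG-AC) of Shin et al. [2017].

The players are the nodes of a finite undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Fix an integer $k\ge1$. The *ball* $N[v]$ consists of the nodes within distance $k$ of $v$, and $N[O]=\bigcup_{v\in O}N[v]$. We say that $v$ *covers* the nodes of $N[v]$. Two nodes are *far* if their distance exceeds $k$.

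Node $i$ chooses a strategy $s_i\in N[i]$. It is an *owner* if $s_i=i$, and otherwise a *follower* of $s_i$. The benefit $b$, price $p$, and access cost $a$ satisfy $0<a<p<b$. Utilities are given in Table 1.

**Table 1: Utility in an SGG-AC.**

| state | utility |
|---|---|
| owner with $f$ followers | $b-p+af$ |
| follower of an owner | $b-a$ |
| follower of a non-owner | $0$ |

As in the original model, $p/a$ is not an integer. The *follower threshold* is $\xi=\lceil p/a\rceil-1\ge1$. We write $L=\lfloor k/2\rfloor+1$ throughout.

## 3 Analysis of Equilibria

We first describe equilibria in terms of the graph, and then bound their inefficiency.

### 3.1 Definition and Structure of Equilibria

**Definition 1** (Nash Equilibrium). A profile of pure strategies is a *Nash equilibrium* (NE) if no node gains by changing only its own strategy.

Call a member of a set of nodes *crowded* if another member lies within distance $k$. Then a profile is an NE if and only if

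1. every non-owner follows an owner, and
2. every crowded owner has at least $\xi$ followers.

Indeed, a node with utility zero gains by buying. Under condition 1, a renter has no followers and loses by buying. Only a crowded owner can switch to renting, and it does not gain by doing so exactly when $b-p+af\ge b-a$, that is, when $f\ge\xi$.

Fees are transfers, so the social cost of a profile satisfying condition 1 is $p$ times the number of owners. The minimum social cost is $p\gamma$, where $\gamma$ is the least number of balls covering $\mathcal V$.

**Definition 2** (Price of Stability). The *price of stability* of a game is the least number of owners in an NE divided by $\gamma$. Its supremum over all graphs is denoted by $\mathsf{PoS}(k,\xi)$.

### 3.2 Social Inefficiency in Equilibria

Table 2 compares our results with Theorem 3 of Shin et al. [2017] and the explicit bounds in its proof.

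**Table 2: Summary of the bounds on $\mathsf{PoS}(k,\xi)$.**

| | Shin et al. | this paper |
|---|---|---|
| equal to $1$ | if $\xi\le\max(2\lfloor k/2\rfloor+1,2)$ | if and only if $\xi\le\lfloor3k/2\rfloor+1$ |
| upper bound, $k$ odd | $\max(1,\lfloor\xi/L\rfloor)$ | $\max(1,\lfloor\xi/L\rfloor-1)$ |
| $\xi/k\to\infty$ | between about $\xi/(2k)$ and $\xi/L$ | $(1-o(1))\,\xi/L$ |
| $k=1$, $\xi\ge3$ | between $(\xi-1)/2$ and $\xi$ | exactly $\xi-1$ |

The earlier proof starts from an optimum and replaces dissatisfied owners one at a time. We instead set aside as many regions as possible that can be served cheaply *wherever* the other owners are. We then move the remaining owners toward one another, which turns out to give each of them many followers.

**Definition 3** (Soft Sets). Let $m\ge1$ be an integer. A set $K\subseteq\mathcal V$ is *$m$-soft* if, for every $O\subseteq\mathcal V$, there is a set $I$ of at most $m$ pairwise far nodes such that $I\cap N[O]=\emptyset$ and $K\subseteq N[O]\cup N[I]$. We say *soft* for $1$-soft.

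Subsets of $m$-soft sets are $m$-soft. A set $K$ without $m+1$ pairwise far nodes is $m$-soft, since we can take $I$ to be a maximal set of pairwise far nodes in $K\setminus N[O]$.

Theorem 1 gives our upper bound. Its term $\lfloor\xi/L\rfloor$ is the bound of Shin et al., which we recover by their disjoint-balls argument. For odd $k$, the new term equals $\lfloor\xi/L\rfloor-1$.

**Theorem 1** (Upper Bound on PoS). *For all $k,\xi\ge1$,*
$$\mathsf{PoS}(k,\xi)\le\max\left(1,\ \min\left(\left\lfloor\frac{2\xi+1}{k+1}\right\rfloor-1,\ \left\lfloor\frac{\xi}{L}\right\rfloor\right)\right).$$

*Proof.* Fix a graph and an integer $m\ge1$. Let $r\le\gamma$ be the least nonnegative integer such that $\mathcal V$ is covered by $r$ balls and $\gamma-r$ sets that are $m$-soft. Fix these $m$-soft sets, and let $Z$ be the set of nodes in none of them. By the minimality of $r$,

$$\text{$Z$ cannot be covered by $r-1$ balls and one (possibly empty) $m$-soft set.}\tag{$\star$}$$

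**Claim 1.** *Let $R$ be a set of $r$ nodes covering $Z$. Suppose that its crowded members $i$ have pairwise disjoint sets $F_i\subseteq N[i]\setminus R$ of size at least $\xi$. Then some NE has at most $m\gamma$ owners.*

*Proof.* Start with $R$ as the set of owners. For each of the $\gamma-r$ fixed sets in turn, apply Definition 3 with $O$ the current set of owners, and add $I$ to the owners. In the end, at most $r+m(\gamma-r)\le m\gamma$ owners cover $\mathcal V$. Each added owner is far from all other owners, so it lies in no $F_i$ and makes nobody crowded. Let the nodes of $F_i$ follow $i$, and let each remaining non-owner follow an owner that covers it. Conditions 1 and 2 hold. ∎

If $r\le1$, Claim 1 applies at once, so assume $r\ge2$. Among the sets of $r$ nodes covering $Z$, choose $R$ to maximize $(n_1,n_2,\dots)$ lexicographically, where $n_t$ counts the pairs of members at distance $t$. This adapts an extremal choice from domination theory (see Section 4).

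For $i\in R$, put $d_i=\operatorname{dist}(i,R-i)$ and $P_i=Z\setminus N[R-i]$. Then $P_i\subseteq N[i]$, and $P_i$ is not $m$-soft by $(\star)$. Moreover,

$$P_i\subseteq N[v]\quad\Longrightarrow\quad\operatorname{dist}(v,R-i)\ge d_i.\tag{1}$$

To see this, note that $v\notin R-i$ because $P_i\ne\emptyset$. If (1) failed, replacing $i$ by $v$ would keep $Z$ covered, destroy only pairs at distance at least $d_i$, and create a pair at a smaller distance.

Assign each node of $N[R]$ to its nearest member of $R$, breaking ties by a fixed order on $R$. The nodes assigned to $i$ form its *cell* $C_i$. The cells are disjoint and cover $Z$, and we have $P_i\subseteq C_i\subseteq N[i]$ and $C_i\cap R=\{i\}$. Also, $C_i$ contains every shortest path from $i$ to one of its nodes: a member preferred to $i$ by a node of such a path would be preferred by its endpoint too.

**Claim 2.** *If $i\in R$ is crowded, then $2(|C_i|-1)\ge(m+2)(k+1)-3$ and $|C_i|\ge(m+1)L$.*

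*Proof.* Let $d=d_i\le k$, and let $i=w_0,w_1,\dots,w_d$ be a shortest path to another member of $R$. Put $\omega=\lfloor(d-1)/2\rfloor$. The nodes $w_0,\dots,w_\omega$ are strictly closer to $i$ than to $R-i$, so they lie in $C_i$. Let $T$ be a shortest-path tree of $C_i$, rooted at $i$, that contains the path $w_0\cdots w_\omega$.

By (1), some $x\in P_i$ is far from $w_1$. Hence $x$ has depth exactly $k$, and the tree path from $i$ to $x$ avoids $w_1$. Since $x$ has maximum depth, any $y,y'\in T$ satisfy
$$\operatorname{dist}_T(y,y')\le\max\big(\operatorname{dist}_T(x,y),\operatorname{dist}_T(x,y')\big).$$
Indeed, suppose the root path of $y$ leaves that of $x$ at depth $\beta$, and that of $y'$ leaves it no earlier. Then $\operatorname{dist}_T(y,y')\le\operatorname{depth}(y)+k-2\beta=\operatorname{dist}_T(x,y)$.

The set $P_i$ contains $m+1$ pairwise far nodes. By the last inequality, at most one of them is within tree distance $k$ of $x$. So there are $y_1,\dots,y_m\in P_i$ such that $x,y_1,\dots,y_m$ have pairwise tree distance at least $k+1$.

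Let $T'$ be the smallest subtree of $T$ containing $i,x,y_1,\dots,y_m,w_\omega$. The root paths of $x$ and $w_\omega$ share only $i$. Thus there is a depth-first traversal of $T'$ that begins by descending to $x$ and ends by ascending from $w_\omega$. After relabeling, it visits $y_1,\dots,y_m$ in this order in between. Since $y_m$ is far from $w_d$, we have $\operatorname{dist}_T(y_m,w_\omega)\ge k+1-(d-\omega)$. The traversal uses each edge twice, and $d-2\omega\le2$, so
$$2(|C_i|-1)\ \ge\ 2|E(T')|\ \ge\ k+m(k+1)+(k+1-d+\omega)+\omega\ \ge\ (m+2)(k+1)-3.\tag{2}$$

For the second bound, take $m+1\ge2$ pairwise far nodes of $C_i$. Since $C_i$ is connected, each has at least $L$ nodes of $C_i$ within distance $\lfloor k/2\rfloor$. These sets are disjoint. ∎

Now let $m$ be the right-hand side of the theorem. Then $(m+2)(k+1)\ge2\xi+2$ or $(m+1)L\ge\xi+1$. In either case, Claim 2 gives $|C_i|-1\ge\xi$ for every crowded $i$. Claim 1 with $F_i=C_i-i$ completes the proof. ∎

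Intuitively, a crowded owner that cannot be set aside serves two nodes that are far from each other and from the next owner. Joining three pairwise far nodes takes about $3k/2$ edges. Theorem 2 shows that this count gives the exact threshold.

**Theorem 2** (Threshold for Optimal Equilibria). *For all $k,\xi\ge1$, every graph has a socially optimal NE if and only if $\xi\le\lfloor3k/2\rfloor+1$. For every larger $\xi$, some tree has no socially optimal NE.*

*Proof.* Theorem 1 gives $\mathsf{PoS}(k,\xi)=1$ whenever $2\xi+1<3(k+1)$. This covers all $\xi\le\lfloor3k/2\rfloor+1$ when $k$ is odd, and all $\xi\le3k/2$ when $k$ is even. The remaining case, $k$ even and $\xi=3k/2+1$, is proved in Appendix A.

For the converse, let $\sigma=\lfloor3k/2\rfloor+2=k+1+L$ and $\xi\ge\sigma$. A *fork* is a path of $k+1-L$ nodes with two further paths of $L$ nodes attached to its last node. It has $\sigma$ nodes, and we call the ends of the two attached paths its *tips*. Take a center node $j$. Attach to it $k$ forks, each by its first node, and two pendant paths of $k$ nodes. This tree has $2k+1+k\sigma$ nodes.

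Tips are at distance $k+1$ from $j$, so each fork must contain an owner. The ends of the two pendant paths are far from all forks, so one more owner is needed. Conversely, $j$ and the first nodes of the forks cover the tree. Thus $\gamma=k+1$.

Consider any $k+1$ owners that cover the tree. The owner outside the forks covers the ends of both pendant paths, so it is $j$. The owner in a fork covers both tips, which are at distance $2L>k$ from each other. It is therefore not a tip, and lies within distance $k$ of $j$. Hence all $k+1$ owners are crowded. An NE with these owners needs at least $(k+1)(\sigma+1)$ nodes, which exceeds $2k+1+k\sigma$ because $\sigma>k$. ∎

We now turn to large $\xi$. In the examples of Shin et al., each unnecessary owner occupies its own path of $k$ nodes. Theorem 3 shows that about $k/2$ nodes suffice, if the paths are attached to a suitable core.

**Theorem 3** (Lower Bounds on PoS).

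*(a) For all $k,\xi\ge1$, we have $\mathsf{PoS}(k,\xi)\ge\lfloor\xi/k\rfloor-1$.*

*(b) For every $k\ge1$, every integer $q\ge6$, and every $\xi\ge(q+2)q^{2q+1}k$, we have $\mathsf{PoS}(k,\xi)\ge(1-5/q)\,\xi/L$.*

*With Theorem 1, it follows that $\mathsf{PoS}(1,\xi)=\max(1,\xi-1)$, and that $\mathsf{PoS}(k,\xi)=(1-o(1))\,\xi/L$ as $\xi/k\to\infty$, uniformly in $k$.*

*Proof.* Let $H$ be a graph with a root $o$ that covers all of $H$. Let $\mu(H)$ be the least size of a set of pairwise far nodes of $H$ that avoids $o$ and covers every node at distance exactly $k$ from $o$.

**Claim 3.** *If $|H|+k-1\le\xi$, then $\mathsf{PoS}(k,\xi)\ge\mu(H)$.*

*Proof.* Take $t$ copies of $H$ and a center node $j$. Join $j$ to each root by a separate path of $k$ edges, and attach to $j$ another $t\mu(H)$ pendant paths of $k$ nodes. The roots and $j$ cover this graph, so $\gamma\le t+1$.

Fix an NE. If $j$ is not an owner, every pendant path contains an owner. Suppose instead that $j$ is an owner. An owner in a copy of $H$ can then be followed only by other nodes of that copy and by the $k-1$ inner nodes of its path to $j$. These number at most $\xi-1$, so the owner is not crowded. Hence the owners in the copy are pairwise far and exclude the root. They must cover the nodes of the copy at distance $k$ from its root, since no outside node can.

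In both cases there are at least $t\mu(H)$ owners. Let $t\to\infty$. ∎

For (a), we may assume $\xi\ge2k$. Let $H$ be a root with $\lfloor\xi/k\rfloor-1$ pendant paths of $k$ nodes. Then $|H|+k-1\le\xi$. If the root is excluded, the end of each path must be covered from within that path, so Claim 3 gives (a).

For $k\le2$ we have $L=k$, and (b) follows from (a). Let $k\ge3$, and put
$$g=\lceil k/q\rceil,\qquad\rho=\lfloor(k-g)/2\rfloor\ge1,\qquad\ell=k-\rho,\qquad M=q^{2q},\qquad A=\left\lfloor\frac{\xi/M-(q+1)k}{\ell}\right\rfloor.$$
Build $H$ from $M$ *hubs*, indexed by $\{1,\dots,q\}^{2q}$, and a root $o$, using new nodes inside every path:

- Join every two hubs that differ in exactly one coordinate by a path of $g$ edges.
- Join $o$ to every hub by a path of $\rho$ edges.
- Attach to every hub $A$ pendant paths (*arms*) of $\ell$ nodes.

Hubs are at distance $\rho$ from $o$, and ends of arms are at distance $k$. Since $\rho+g\le k$, the root covers $H$. As $g-1\le k/q$,
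$$|H|+k-1=M\big(A\ell+\rho+q(q-1)(g-1)\big)+k\le M\big(A\ell+(q+1)k\big)\le\xi.$$

Let $I$ attain $\mu(H)$. For $z\in I$, let $B(z)$ be the set of hubs within distance $\rho$ of $z$. Since $z\ne o$, paths of length at most $\rho$ from $z$ to a hub avoid $o$. Two hubs of $B(z)$ are thus joined by a walk that avoids $o$ and has length at most $2\rho<qg$. They therefore agree in at least $q$ coordinates.

A *line* is a set of $q$ hubs that agree outside one coordinate. There are $2M$ lines. No line meets both $B(z)$ and $B(z')$ for distinct $z,z'\in I$, since this would give $\operatorname{dist}(z,z')\le2\rho+g\le k$.

If $B(z)$ is nonempty, fix $c\in B(z)$. Each $v\in B(z)$, together with a coordinate in which $v$ agrees with $c$, determines a line through $v$. Distinct such pairs give distinct lines, because only one hub of a line agrees with $c$ in the varying coordinate. So at least $q|B(z)|$ lines meet $B(z)$. Summing over $I$ gives
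$$\sum_{z\in I}|B(z)|\le 2M/q.$$

A node outside an arm covers the end of that arm only if it is within distance $\rho$ of the arm's hub. Hence, at every hub outside $\bigcup_zB(z)$, each arm contains a node of $I$. This gives $\mu(H)\ge(1-2/q)MA$.

Finally, the assumption on $\xi$ gives $MA\ge(\xi-(q+2)Mk)/\ell\ge(1-1/q)\,\xi/\ell$, and $\ell\le L+g-1\le(1+2/q)L$. By Claim 3,
$$\mathsf{PoS}(k,\xi)\ge\frac{(1-2/q)(1-1/q)}{1+2/q}\cdot\frac{\xi}{L}\ge\Big(1-\frac5q\Big)\frac{\xi}{L}.\qquad∎$$

## 4 Related Work

We begin with games of public goods on networks. Without fees and with $k=1$, the setting is the network version of the best-shot game [Hirshleifer, 1983; Bramoullé and Kranton, 2007]. Its pure equilibria are the maximal independent sets, and Dall'Asta et al. [2011] study the optimal ones. Gerke et al. [2019] and Deligkas et al. [2025] cap the number of neighbors with whom an owner can share, and the latter also analyze the price of stability [Anshelevich et al., 2004] in directed networks. In an SGG-AC, by contrast, a crowded owner needs a *minimum* number of followers.

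Our analysis is also connected to domination in graphs. Furuya et al. [2014] bound the ratio between the independent domination number and the domination number in terms of the maximum degree. Here degrees are unrestricted, and owners may be adjacent if they have enough followers. Bollobás and Cockayne [1979] chose a minimum dominating set with members as close together as possible in order to obtain private neighbors, and Henning et al. [1991] extended this to distance $k$. Our choice of $R$, and of the node $x$ at depth $k$, adapts their idea. The alternating sequences in Appendix A.2 come from the standard proof of Hall's theorem.

The closest work is that of Shin et al. [2017], and we know of no later improvement of their bounds. The model, the $\Theta(\xi/k)$ order of growth, and the bound $\max(1,\lfloor\xi/L\rfloor)$ are theirs. So are the ideas of adding new owners far from all others and of using pendant paths to force purchases.

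## 5 Final Words

Theorem 2 gives a designer a precise rule. A fee $a<p$, with $p/a$ not an integer, supports a socially optimal equilibrium on every network exactly when
$$a>\frac{p}{\lfloor3k/2\rfloor+2}.$$
For large $k$, this is about a third less than the fee previously known to suffice. Our guarantee concerns the existence of such an equilibrium, and does not say that players will reach it. For $k\ge2$, the exact value of $\mathsf{PoS}(k,\xi)$ above the threshold also remains open.

## A Proof of Theorem 2 for Even $k$

Let $k=2h$ and $\xi=3h+1$. We use the construction in the proof of Theorem 1 with $m=1$ and $r\ge2$. By Claim 1, it suffices to cover $Z$ with $r$ owners so that each crowded one has $3h+1$ followers of its own. Claim 2 falls short of this by one follower.

We will use the following observation. Let $Q$ be a path with $k+1$ edges and ends $x,y$. Then $Q-x$ and $Q-y$ are soft, and each inner node covers $Q$. Hence, if $Q$ is not soft, then

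$$\text{$x,y$ are far, and some $O$ covers all inner nodes of $Q$ but neither end.}\tag{3}$$

In that case $Q$ has no chords, and $O$ is disjoint from $Q$.

### A.1 The Case $k\ge4$

Call a crowded member $i\in R$ *short* if $|C_i|\le3h+1$. We give each short member one extra follower, which we call its *port*.

**Claim 4.** *For each short $i$, there are a port $\pi_i\in N[i]\setminus(C_i\cup R)$ and a node $z_i$ covering $C_i$ such that one of the following holds:*

- *(A) $z_i=\pi_i$;*
- *(B) $z_i$ is adjacent to $\pi_i$ and to a node $x_i\in C_i$ for which $C_i-x_i$ is soft.*

*Proof.* Use the notation of Claim 2, with $y=y_1$. Equality holds throughout (2). Thus $|C_i|=3h+1$, $T'=T$, $d=2\omega+2$, and
$$\operatorname{dist}_T(x,y)=k+1,\qquad\operatorname{dist}_T(y,w_\omega)=k+1-d+\omega.$$

Let the root paths of $x$ and $y$ separate at the node $c$, of depth $\beta$. Then $y$ has depth $2\beta+1$. Its root path avoids $w_1$: this is clear if $\beta\ge1$, and if $\beta=0$ it holds because $y$ is far from $w_d$ while $w_1$ is not. So $\operatorname{dist}_T(y,w_\omega)=2\beta+1+\omega$. It follows that $d=k-2\beta$ and $\omega=h-\beta-1\ge0$.

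Therefore $T$ consists of three legs meeting at $c$:

- a leg of length $k-\beta$ to $x$;
- a leg of length $\beta+1$ to $y$;
- a leg of length $h-1$ through $i$ to $w_\omega$.

The third leg lies within distance $\beta+d\le k$ of $w_d$. Hence $P_i$ is contained in the tree path $Q=v_0v_1\cdots v_{k+1}$ from $x=v_0$ to $y=v_{k+1}$, on which $c=v_{k-\beta}$. So $Q$ is not soft, and (3) applies.

We claim that some $v_e$ with $h-\beta\le e\le k-\beta-1$ has a neighbor $\pi_i\notin Q$. Otherwise these nodes all have degree two. One of them is $v=v_{k-2\beta-1}$, and a shortest path from $v$ to the set $O$ in (3) runs along $Q$ to $c$ or to $v_{h-\beta-1}$. Along $Q$, the node $y$ is as close to $c$ as $v$ is, and $x$ is closer to $v_{h-\beta-1}$ than $v$ is. So $O$ covers $x$ or $y$, a contradiction.

Next, $\pi_i$ is not on the third leg. It is not a proper ancestor of $c$, because $v_e$ has depth $k-e\ge\beta+1$. Suppose $\pi_i=w_t$ with $1\le t\le\omega$. Since $v_e$ covers $P_i$, (1) gives $d\le\operatorname{dist}(v_e,w_d)\le1+d-t$, so $t=1$. But then $\operatorname{dist}(w_1,x)\le e+1\le k$, contrary to the choice of $x$.

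Thus $\pi_i\notin C_i$. It lies within distance $k-e+1\le k$ of $i$. It also covers $x\in P_i$, so it is not in $R-i$.

If $e\ge2$, the distances from $\pi_i$ along the tree to the ends of the three legs are at most
$$e+1,\qquad k+2-e,\qquad 1+(k-\beta-e)+(h-1).$$
All are at most $k$, so (A) holds. If $e=1$, then $\beta=h-1$, and the legs have lengths $h+1$, $h$, and $h-1$. Now $v_1$ covers $C_i$, and $C_i-x$ has no far pair. So (B) holds with $z_i=v_1$ and $x_i=x$. ∎

**Claim 5.** *Distinct short members have distinct ports.*

*Proof.* Suppose $\pi_i=\pi_j$ with $i\ne j$. If both have type (A), one ball covers $C_i\cup C_j$. Otherwise, say $j$ has type (B). Then $\operatorname{dist}(z_i,x_j)\le3\le k$, so $N[z_i]$ and the soft set $C_j-x_j$ cover $C_i\cup C_j$. Both cases contradict $(\star)$. ∎

**Claim 6.** *A cell that contains a port has at least $3h+2$ nodes that are not ports.*

*Proof.* Let $C_j$ contain a port. For each $i\in R-j$, take the ball $N[z_i]$ if $i$ is short and $\pi_i\in C_j$, and take $N[i]$ otherwise. These $r-1$ balls cover all other cells and all ports in $C_j$. By $(\star)$, they miss two far nodes $y',y''\in C_j$. Each of $y',y''$ is at distance at least $k$ from every port in $C_j$, and at least $k+1$ from those of type (A).

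Fix a spanning tree of $C_j$, and consider its path from $y'$ to $y''$. If the path contains a port, its first $k$ and last $k$ nodes are distinct non-ports. This suffices, since $2k\ge3h+2$.

Otherwise, let $\pi_i\in C_j$ be a port nearest to this path in the tree. The subtree joining $\pi_i,y',y''$ consists of three legs, of respective lengths $\ell,\ell',\ell''$, meeting at a node $c$. It contains exactly $\ell+\ell'+\ell''$ non-ports, and
$$\ell'+\ell''\ge k+1,\qquad\ell+\ell'\ge k,\qquad\ell+\ell''\ge k.$$
Hence $\ell+\ell'+\ell''\ge3h+1$. If $i$ has type (A), the last two bounds improve to $k+1$, and the sum is at least $3h+2$.

So the claim can fail only if $i$ has type (B), the sum equals $3h+1$, and the subtree contains all non-ports of $C_j$. In that case $\ell\le h$ and $\ell',\ell''\le h+1$. Therefore $c$ covers the subtree. It also covers $x_i$, which is at distance at most $h+2\le k$. Replace $N[z_i]$ by $N[c]$ among our $r-1$ balls. They now cover $Z$ except for a subset of the soft set $C_i-x_i$, contradicting $(\star)$. ∎

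By Claim 6, the cell of a short member contains no port. Put $F_i=(C_i-i)\cup\{\pi_i\}$ for short $i$. For every other crowded $j$, let $F_j$ consist of the non-ports in $C_j-j$. By Claims 4–6, these sets are disjoint, avoid $R$, lie in the respective balls, and have size at least $3h+1$. Claim 1 gives a socially optimal NE. ∎

### A.2 The Case $k=2$

Here $\xi=4$. Short members may now compete for a port, so we use a matching argument. A *rod* is a path on four nodes. An *arrangement* consists of

- $r$ node-disjoint subgraphs, each designated as a rod or as a rooted tree of depth at most two, and
- distinct *ports* for some of the rods, where the port of a rod is adjacent to one of its inner nodes and lies in no rod.

We require every node of $Z$ to lie in one of the subgraphs or to be a port. A port may lie in a tree.

The cells $C_i$ give an arrangement without rods. Conversely, every arrangement gives $r$ balls covering $Z$: take the root of each tree and either inner node of each rod, which covers the rod and its port. Choose an arrangement with as many rods as possible and, subject to this, as many ports as possible.

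**Claim 7.** *Every rod has a port.*

*Proof.* Suppose that the rod $Q_0$ has none. Call a rod $Q$ *reachable* if there are distinct rods $Q_0,Q_1,\dots,Q_t=Q$, with $t\ge0$, such that the port of each $Q_j$, $j\ge1$, is adjacent to an inner node of $Q_{j-1}$. *Shifting* each of these ports to the preceding rod leaves $Q$ without a port and preserves the set of ports. Subject to the earlier choices, take the arrangement and $Q_0$ so that as many rods as possible are reachable.

Let $Q$ be reachable, and let $u$ be an inner node of $Q$. After shifting, the other $r-1$ balls cover $Z\setminus Q$, so $Q$ is not soft by $(\star)$. Then $u$ has a neighbor $w\notin Q$. Otherwise a shortest path from $u$ to the set $O$ in (3) would pass through a neighbor of $u$ on $Q$, and $O$ would cover an end of $Q$.

Suppose that $w$ lies in a rod $Q'=x'u'v'y'$, labeled so that $w\in\{x',u'\}$. The ball $N[u]$ contains $x'$, the rod $Q$, and any port assigned to $Q$. If $Q'$ has no port, or can lose it by shifting, then $r-1$ balls cover $Z$ except for a subset of the soft set $Q'-x'$. This contradicts $(\star)$. So $Q'$ is unreachable and has a port $\pi'$.

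Take $N[u]$ as the ball of $Q$, and discard the ball of $Q'$. The remaining balls cover $Z$ except for a subset of $\{u',v',y',\pi'\}$. By $(\star)$, they miss $\pi'$, and $\pi'$ is not adjacent to $v'$. Hence $\pi'$ is adjacent to $u'$ and lies in no tree. Moreover $w=x'$, since $w=u'$ would put $\pi'$ in $N[u]$. Replace $Q'$ by the rod $\pi'u'v'y'$ with port $x'$. The new rod is reachable, and all previously reachable rods remain so. This contradicts our choice.

Thus $w$ lies in no rod. It must be a port, since otherwise we could shift and then give $w$ to $Q$, increasing the number of ports. The rod whose port is $w$ is then reachable.

If $t$ rods are reachable, they have $t-1$ ports in total. We have shown that each of their inner nodes is adjacent to one of these ports. The balls around these $t-1$ ports therefore cover all $t$ rods and their ports. So $r-1$ balls cover $Z$, contradicting $(\star)$. ∎

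Now center the ball of each rod at an inner node adjacent to its port. This ball contains the port and all of its neighbors.

**Claim 8.** *In each tree $T$ of the arrangement, the root is not a port, and at least five nodes are not ports.*

*Proof.* First, no port $\pi\in T$ covers all non-ports of $T$. Otherwise, let $Q$ be its rod, and replace the balls of $T$ and $Q$ by $N[\pi]$. This ball contains an end of $Q$, and the other ports remain covered by the balls of their rods. Only a soft subset of $Q$ could be left uncovered, contradicting $(\star)$. In particular, the root is not a port.

By $(\star)$, the other $r-1$ balls miss two far nodes of $T$. Neither is a port or adjacent to one. The tree path between them has four or five nodes, of which the first two and the last two are not ports.

Suppose that these four are the only non-ports of $T$. If the path has five nodes, its middle node is a port covering all four, which we have excluded. If it has four nodes, we can replace $T$ by this path, designated as a rod, because all other nodes of $T$ are ports. This increases the number of rods, a contradiction. ∎

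Take the centers of the $r$ balls as owners. Give the owner of each rod the other three nodes of the rod and its port. Give each root the other non-ports of its tree. By Claims 7 and 8, these sets are disjoint, contain no owner, and have at least four nodes each. Claim 1 gives a socially optimal NE, which completes the proof of Theorem 2. ∎
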